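# Global Convergence of Gradient Descent for Top-k Eigenspace Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Riemannian gradient descent for the top-$k$ eigenspace of a real symmetric $n\times n$ matrix. The solver starts from a random subspace and uses no deflation, momentum or injected noise. Let $L$ bound the width of the spectrum and let $\Delta$ be the generalized eigengap. With a constant step-size, accuracy $\epsilon$ is reached with probability $1-\delta$ in $O(\frac L\Delta\log\frac{nL}{\Delta\epsilon\delta})$ iterations. With a predetermined step-size schedule, $O(\sqrt{L/\Delta}\,\log\frac{nL}{\Delta\epsilon\delta})$ iterations suffice, which is the worst-case rate of the block Lanczos algorithm. Both bounds are uniform in $k$ and have gap-free forms. They answer two questions of Xu, Cao and Gao. Earlier rates for $k>1$ are local or polynomial in the dimension. The proof rests on a monotonicity of the Hessian along trajectories, which allows the randomness of the initial iterate to substitute for noise injected at later times.

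## 1 Introduction

Principal component analysis, spectral clustering and electronic structure calculations require a leading eigenspace rather than a single eigenvector. For symmetric $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $1\le k<n$, the problem is

$$\min_{X\in\mathbb R^{n\times k}:\,X^\top X=I} f(X)=-\tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

Its basic first-order solver is Riemannian gradient descent [Absil *et al.*, 2008]:

$$X_{t+1}=\operatorname{orth}\big(X_t+\alpha_t(I-X_tX_t^\top)AX_t\big).\tag{2}$$

Here orth is the polar or the QR factor; both give the same subspaces.

For $k=1$, Xu et al. obtained a global rate for (2) by tracking the log principal angle to the optimal space [Xu *et al.*, 2018]. They asked whether their results extend to $k>1$ without deflation, and whether a solver of this type can attain the Lanczos rate.

There is a real obstruction. For $k=1$, a step only rescales the overlap with the leading eigenvector. For $k=2$, let $V$ hold two leading eigenvectors and put $Y=V^\top X$, $M=X^\top AX$. Before normalization, a step changes $\det Y$ to

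$$\big(1+\alpha(\lambda_1+\lambda_2-\operatorname{tr}M)\big)\det Y+\alpha^2\det\big(\operatorname{diag}(\lambda_1,\lambda_2)Y-YM\big).$$

The last term can have either sign and need not vanish with $\det Y$. One step can therefore destroy the overlap. In addition, Problem (1) generically has $\binom nk-1$ non-optimal critical subspaces, and chains of saddle points can delay gradient descent exponentially on general objectives [Du *et al.*, 2017].

We show that no such delay occurs here. Our contributions are the following:

- With a constant step-size, (2) converges globally for every $k$, in time linear in $L/\Delta$ up to a single logarithmic factor.
- With a step-size schedule fixed in advance, $L/\Delta$ improves to $\sqrt{L/\Delta}$.
- We give a criterion under which noise can be removed from a randomly initialized iteration without changing its success probability appreciably (Lemma 6).

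## 2 Related Work

For $k=1$, the rate of [Xu *et al.*, 2018] was sharpened to linear dependence on the inverse gap in [Xu and Li, 2021]. Larger and adaptive steps on the sphere are studied in [Lu *et al.*, 2026].

For $k>1$, Xu and Gao introduced the generalized eigengap and gave rates that depend polynomially on the initial overlap [Xu and Gao, 2018]. Alimisis and Vandereycken proved a linear rate through convexity-like inequalities whose constants degrade with $\cos\theta$, where $\theta$ is the largest principal angle to the optimum [Alimisis and Vandereycken, 2022]. The factor $\cos^2\theta$ in the gradient dominance inequality is pointwise tight [Wang *et al.*, 2026], and it is polynomially small in $n$ at a random start. A local accelerated rate using momentum appears in [Alimisis *et al.*, 2024]. We know of no earlier bound for (2) with $k>1$ that is logarithmic in $n$.

Subspace iteration and block Krylov methods have logarithmic dependence on $n$ [Musco and Musco, 2015], and the order $k\log n/\sqrt{\text{gap}}$ of matrix-vector products is optimal in high dimension [Simchowitz *et al.*, 2018]. The upper bounds apply one matrix polynomial to the whole initial block. Iteration (2) is not of that form. General saddle-escape rates use injected noise [Jin *et al.*, 2017; Criscitiello and Boumal, 2019].

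Several of our tools are borrowed. Chebyshev step-sizes go back to [Young, 1953], and their stable ordering to [Lebedev and Finogenov, 1971]; see also [Agarwal *et al.*, 2021]. Monotonicity of Ritz values is familiar from block preconditioned iterations [Neymeyr, 2002]. Lemma 6 adapts the ideas of linear response [Ruelle, 1997] and least squares shadowing [Wang *et al.*, 2014].

## 3 Analysis of Gradient Descent

We first fix notation, then state the theorem and six supporting lemmas. The theorem is proved first and the lemmas afterwards.

### 3.1 Notions and Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The symbol $\lesssim$ hides an absolute constant. We identify $X$ with its span, a point of the Grassmannian $\mathrm{Gr}$, and put $\operatorname{dist}(X,Y)=|XX^\top-YY^\top|/\sqrt2$. Shifting $A$ by a multiple of $I$ does not change (2).

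Complete $X$ to an orthogonal matrix $[X,X_\perp]$ and set

$$M=X^\top AX,\qquad B=X_\perp^\top AX_\perp,\qquad R=X_\perp^\top AX,$$

$$\mathcal HK=BK-KM,\qquad q(K)=|R^\top K|^2+|KR^\top|^2 .$$

The *chart at $X$* is $K\mapsto\operatorname{span}(X+X_\perp K)$. In this chart the metric is Euclidean up to $O(|K|^2)$, and

$$-f=-f(X)+\langle R,K\rangle+\tfrac12\langle K,\mathcal HK\rangle+O(|K|^3).\tag{3}$$

Velocities and accelerations of curves are always taken in the chart at the current point. The largest eigenvalue of $\mathcal H$ is

$$h(X)=\lambda_{\max}(B)-\lambda_{\min}(M).$$

It measures the negative curvature of $f$, and it is $O(\lambda_1-\lambda_n)$-Lipschitz.

Let $\Delta_k=\lambda_k-\lambda_{k+1}$. For a resolution $\gamma>0$, define spectral projectors $\Pi^\pm_\gamma$ of $A$ as follows:

- If $\Delta_k>\gamma/2$, they belong to the top $k$ and the bottom $n-k$ eigenvalues.
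- Otherwise, they belong to the eigenvalues $\ge\lambda_{k+1}+\gamma$ and the eigenvalues $\le\lambda_k-\gamma$.

Our error measure is

$$\psi_\gamma(X)=\max\{\|\Pi^+_\gamma X_\perp\|,\ \|\Pi^-_\gamma X\|\}.$$

Decreasing $\gamma$ can only increase it.

The *generalized eigengap* $\Delta$ equals $\Delta_k$ if $\Delta_k>0$. Otherwise it is the distance from $\lambda_k$ to the nearest different eigenvalue. The zeros of $\psi_\Delta$ are exactly the solutions of (1). When $\Delta_k>0$, $\psi_\Delta$ is the sine of the largest principal angle to the solution.

Given $\Lambda\ge\lambda_1-\lambda_n$, a step is *stable* if $\alpha\Lambda\le\beta$. Here $\beta\le1/100$ is an absolute constant, fixed in the proof of Lemma 5. The *duration* of a run of steps is $\tau=\sum\alpha_t$.

### 3.2 Main Results

**Theorem 1.** *Let $L\ge\lambda_1-\lambda_n$, $\gamma\in(0,L]$ and $\epsilon,\delta\in(0,1)$. Let $X_0$ be an orthonormalized standard Gaussian $n\times k$ matrix. In each of the following cases, the iterates (2) satisfy $\psi_\gamma(X_T)\le\epsilon$ with probability at least $1-\delta$.*

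- *I) The step-size is the constant $\beta/(3L)$, and $T=O\big(\frac L\gamma\log\frac{nL}{\gamma\epsilon\delta}\big)$.*
- *II) The step-sizes follow the schedule below, which depends only on $n,L,\gamma,\epsilon,\delta$, and $T=O\big(\sqrt{L/\gamma}\,\log\frac{nL}{\gamma\epsilon\delta}\big)$.*

*All implied constants are absolute.*

**The schedule.** We use large absolute constants $K_1,K_2,b',b,K_0$, chosen in that order. Put

$$N=\frac{K_0nL}{\gamma\delta},\qquad h_j=(1-\beta)^jL,\qquad w_j=16h_j,$$

and let $j_*$ be the first index with $w_{j_*}\le\gamma$. We group steps into *blocks* $F_j:\mathrm{Gr}\to\mathrm{Gr}$.

In case I, $F_j$ is the shortest run of constant steps with duration at least $(\log N)/h_j$.

In case II, define lists of angles by $\mathcal L(\vartheta,0)=(\vartheta)$ and

$$\mathcal L(\vartheta,l+1)=\mathcal L(\pi-\vartheta/2,\,l)\ \text{ followed by }\ \mathcal L(\vartheta/2,\,l).$$

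With $\rho=K_1w_j$, the block $F_j$ takes the steps

$$\alpha=\frac1{\rho+(L+\rho)(1-\cos\vartheta)},\qquad\vartheta\in\mathcal L(\pi/2,l),$$

where $l$ is the least integer giving duration at least $(\log N)/h_j$.

In both cases, *stage $j$* applies $F_j$ exactly $b+b'$ times, for $j=0,\dots,j_*-1$. Then $F_{j_*}$ is applied $\lceil\log(2/\epsilon)/\log N\rceil$ times.

For the analysis, let $\mathcal W_j=\mathrm{Gr}$ in case I and $\mathcal W_j=\{\psi_{w_j}=0\}$ in case II. In both cases $\mathcal W_0=\mathrm{Gr}$. The $j$-th *window* is $\mathbb R^n$ in case I and the range of $I-\Pi^+_{w_j}-\Pi^-_{w_j}$ in case II.

If $\mathcal W_j$ is a single point, it is the optimum, where $h<0$. Otherwise it is a Grassmannian of subspaces of the window, and the window contains the eigenvectors of $\lambda_k$ and $\lambda_{k+1}$. On $\mathcal W_j$, iteration (2) and the function $h$ then coincide with those of $A$ restricted to the window.

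After normalizing $L=1$, "poly" denotes a bound $N^{O(1)}$ whose exponent is independent of $K_2,b',b,K_0$. We take $K_0\ge b+b'+100$, so the number of blocks in all stages is poly.

**Lemma 2.** *For a step $\alpha>0$, put $C=(I+\alpha^2R^\top R)^{-1/2}$ and $D=(I+\alpha^2RR^\top)^{-1/2}$. Use the next frame*

$$X_+=(X+\alpha X_\perp R)C,\qquad X_{\perp+}=(X_\perp-\alpha XR^\top)D.$$

*In the charts at $X$ and $X_+$, the step is $K\mapsto\mathcal JK+\frac12\mathcal Q(K)+O(|K|^3)$, where $\mathcal Q$ is quadratic and*

$$\mathcal JK=D(\mathcal SK)C,\qquad\mathcal SK=K+\alpha\mathcal HK+\alpha^2RK^\top R .$$

*The operator $\mathcal S$ is self-adjoint, and $\mathcal J,\mathcal Q$ are bounded polynomially in $\alpha(\lambda_1-\lambda_n)$. For a stable step, $\mathcal S$ is positive definite, both $\mathcal S$ and $\mathcal J$ expand $|\cdot|$ and $\|\cdot\|_*$ by at most $1+\alpha h(X)+\alpha^2\|R\|^2$, and*

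$$\|\mathcal Q(K)\|_*\le20\,\alpha|K|\big(\sqrt{q(K)}+\beta\|R\|\,|K|\big).$$

**Lemma 3** (monotone Hessian). *For a stable step, $|\omega|\le\Lambda$, any $Z$, and $W=DZC$,*

$$\langle\mathcal J^*Z,(\mathcal H-\omega)\mathcal J^*Z\rangle\ge(1+\alpha\omega)^2\langle Z,(\mathcal H_+-\omega)Z\rangle+\alpha\big(|(\mathcal H-\omega)W|^2+q(W)\big).\tag{4}$$

*Now let $\mathcal J$ be the differential of a stable run of duration $\tau$, and let $\mathcal H,\mathcal H_+$ refer to its endpoints. Then*

$$\langle\mathcal J^*Z,(\mathcal H-\omega)\mathcal J^*Z\rangle\ge\prod_t(1+\alpha_t\omega)^2\,\langle Z,(\mathcal H_+-\omega)Z\rangle,\tag{5}$$

$$\langle\mathcal J^*Z,\mathcal H\mathcal J^*Z\rangle-\langle Z,\mathcal H_+Z\rangle\ge\frac{(|\mathcal J^*Z|-|Z|)^2}{3\tau}.\tag{6}$$

**Lemma 4.** *Along a stable run from $X_0$, the function $h$ does not increase. After duration $\tau$,*

$$\|R\|\le\tfrac12\max\{h(X_0),0\}+2/\tau.$$

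*If $h(X_0)\le\gamma/4$, then also $\psi_\gamma\le e^{-\gamma\tau/8}$.*

**Lemma 5** (maximal expansion is rare). *Apply an infinite sequence of stable steps, bounded away from zero, to a smooth curve $X_0(s)$, $|s|\le r$. Let $\Xi_t,\Theta_t$ be the velocity and acceleration of $X_t(s)$. Suppose $0<\bar h\le\Lambda$ and, for all $s$ and $t$,*

$$h(X_t)\le\bar h,\qquad\|R_t\|\le\bar h,\qquad|\Xi_0|^2+\|\Theta_0\|_*\le\Gamma.$$

*If $s$ has density proportional to $(r^2-s^2)^2$ and $\tau=\sum_{t<T}\alpha_t$, then*

$$\mathbb E|\Xi_T|^2\lesssim\Big(\Gamma+\frac{n\Lambda}{\bar hr^2}\Big)e^{2(1-18\beta)\bar h\tau}.$$

**Lemma 6** (removing noise). *Let $\lambda_1-\lambda_n\le1$. Consider smooth recursions $x_{i+1}=G_i(x_i,s)$ on $\mathrm{Gr}$, for $0\le i<m$ and $s\in[0,1]$, with $x_0$ uniform. Let $\Gamma\ge\max\{m,n\}$ and $\zeta\le\Gamma^{-4}/4$. Let $\chi:\mathrm{Gr}^{m+1}\to[0,1]$ be $\Gamma$-Lipschitz. Suppose that on every orbit in the support of $\chi$, for every $s$:*

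- *$\mathcal J_i=\partial_xG_i$ and $\partial_x^2G_i$ are bounded by $\Gamma$, while $\partial_sG_i$ and $\partial_x\partial_sG_i$ are bounded by $\zeta$;*
- *for all $Z$,*

$$\langle\mathcal J_i^*Z,\mathcal H_i\mathcal J_i^*Z\rangle-\langle Z,\mathcal H_{i+1}Z\rangle\ge\Gamma^{-1}(|\mathcal J_i^*Z|-|Z|)^2-\zeta|Z|^2.\tag{7}$$

*Then the values of $\mathbb E\chi(x_0,\dots,x_m)$ at $s=0$ and $s=1$ differ by at most $\Gamma^{O(1)}\zeta$.*

**Lemma 7.** *Let $L=1$, $j\le j_*$, and $Y\in\mathcal W_j$ with $h(Y)\le2h_j$.*

- *(a) The block $F_j$ has duration at most $4(\log N)/h_j$. It has $O(h_j^{-1}\log N)$ steps in case I and $O(h_j^{-1/2}\log N)$ steps in case II. They are stable for the restriction of $A$ to the window, with $\Lambda=3$ and $\Lambda=2w_j$ respectively.*
- *(b) On a ball of radius $1/\mathrm{poly}$ around $Y$, the first two derivatives of $F_j$ are poly, and $\operatorname{dist}(F_jX,\mathcal W_j)\le\operatorname{dist}(X,Y)/N$.*
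- *(c) At $Y$, the map $F_j$ satisfies (7) with $\zeta=0$ and $\Gamma=\mathrm{poly}$.*

### Proof of Theorem 1

*Proof.* Normalize $L=1$ and put $r=N^{-K_2}$. We compare the solver with a perturbed process. After the first $b$ blocks of stage $j$, this process applies the rotation $e^{sS_j}$, where

$$S_j=\sum_{p<p'}s_{pp'}(v_pv_{p'}^\top-v_{p'}v_p^\top).$$

The $v_p$ form an orthonormal basis of the $j$-th window. All coefficients are independent, with the density in Lemma 5. The rotation is an isometry preserving $\mathcal W_j$. The value $s=0$ gives the actual solver. Let $x^{(j)}$ be the state at the start of stage $j$.

**Step 1: deterministic control of a stage.** Suppose that

$$\operatorname{dist}(x^{(j)},\mathcal W_j)\le r,\qquad h(x^{(j)})\le h_j.\tag{8}$$

Consider a state $x$ at distance $d\le r$ from its nearest point $Y\in\mathcal W_j$, where $h(Y)\le2h_j$. By Lemma 7(b), a block reduces the distance to at most $d/N$. By Lemma 4,

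$$h(F_jx)\le h(F_jY)+\mathrm{poly}\cdot d\le h(x)+\mathrm{poly}\cdot d .$$

The distances form a geometric series, and the rotation changes $h$ by at most $\mathrm{poly}\cdot r$. For large $K_2$, induction gives the following after any number of blocks $F_j$: the state is within $r$ of $\mathcal W_j$, and its nearest point has $h\le\bar h:=(1+\beta)h_j$. This holds before and after the rotation, for all $s$ and $S_j$.

Now let $Y$ be the nearest point just before the rotation. Its distance from the state is at most $N^{-b}$. Applying Lemma 7(b) $b'$ times gives

$$\operatorname{dist}\big(x^{(j+1)},F_j^{b'}(e^{sS_j}Y)\big)\le\mathrm{poly}^{b'}N^{-b}\le r/2,\tag{9}$$

provided $b$ is large in terms of $b'$ and $K_2$.

In case II we have $\bar h\le w_{j+1}/4$. Lemma 4 in the window therefore gives $\psi_{w_{j+1}}\le N^{-b'}$ at $F_j^{b'}(e^{sS_j}Y)$.

A small error $\psi$ implies distance $O(\sqrt n\,\psi)$ from $\{\psi=0\}$. Indeed, put $\Pi^0=I-\Pi^+-\Pi^-$. The projector $P=XX^\top$ is within $4\psi$ of $\Pi^++\Pi^0P\Pi^0$ in operator norm. Rounding the eigenvalues of the latter matrix gives a zero of $\psi$.

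For large $b'$, condition (8) therefore implies

$$\operatorname{dist}(x^{(j+1)},\mathcal W_{j+1})\le r.\tag{10}$$

In case I, (10) is trivial.

**Step 2: the perturbed process makes progress.** Take $s=1$, assume (8), and condition on the process before the rotation. Let $Y'=F_j^{b'}(e^{S_j}Y)$. We claim that

$$\Pr\big[h(Y')>(1-5\beta)\bar h\big]\le\mathrm{poly}\cdot r^{-2}N^{-14\beta(b'-1)}.\tag{11}$$

This is clear if $\mathcal W_j$ is a point. Otherwise we work in the window. Let $\mathcal J$ be the differential of $F_j^{b'}$ at $e^{S_j}Y$, and let $\tau$ be the duration of the last $b'-1$ blocks.

The first of the $b'$ blocks has duration at least $4/\bar h$. By Lemma 4, $\|R\|\le\bar h$ from then on, even if the blocks are repeated forever. Vary a single coefficient $s_{pp'}$. After the first block, the resulting curve has poly velocity and acceleration by Lemma 7(b). Lemma 5 applies to this curve.

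The differential of $(s_{pp'})\mapsto e^{S_j}Y$ is onto, with all singular values equal to $1$ at the origin. They remain at least $1/2$ because $nr$ is small. Consequently

$$\mathbb E\|\mathcal J\|^2\le4\sum_{p<p'}\mathbb E\Big|\frac{\partial Y'}{\partial s_{pp'}}\Big|^2\le\mathrm{poly}\cdot r^{-2}e^{2(1-18\beta)\bar h\tau}.$$

On the event in (11), apply (5) with $\omega=(1-10\beta)\bar h$ and a top eigenvector $Z$ of $\mathcal H_+$. Since $\mathcal H-\omega\preceq10\beta\bar h$ and $\alpha_t\bar h\le\beta$,

$$\|\mathcal J\|^2\ge\tfrac12\prod_t(1+\alpha_t\omega)^2\ge\tfrac12e^{2(1-11\beta)\bar h\tau}.$$

Markov's inequality and $\bar h\tau\ge(b'-1)\log N$ prove (11).

Choose $b'$ so that the bound (11) is at most $\delta/(2j_*)$. Outside its event, (9) gives

$$h(x^{(j+1)})\le(1-4\beta)h_j+O(r)\le(1-\beta)h_{j+1}.$$

Condition (8) always holds for $j=0$. By (10) and a union bound, with probability at least $1-\delta/2$ the perturbed process satisfies $h(x^{(j)})\le(1-\beta)h_j$ for all $1\le j\le j_*$.

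**Step 3: removing the perturbations.** Let $\chi=\prod_{j=1}^{j_*}\chi_j(h(x^{(j)}))$. Here $\chi_j$ equals $1$ below $(1-\beta)h_j$, equals $0$ above $h_j$, and is linear in between. Fix the matrices $S_j$, and regard each block and each rotation as one map $G_i$.

On an orbit in the support of $\chi$, Step 1 gives (8) for every $j$. We check the hypotheses of Lemma 6 with $\Gamma=\mathrm{poly}$ and $\zeta=\mathrm{poly}\cdot r$:

- Blocks do not depend on $s$. Each starts within $r$ of a point covered by Lemma 7. The differential and the two Hessians vary poly-Lipschitz continuously there, so Lemma 7(c) gives (7).
- Rotations are isometries, their $s$-derivatives are at most $\mathrm{poly}\cdot r$, and they change $\mathcal H$ by at most $\mathrm{poly}\cdot r$. Hence they also satisfy (7).

For large $K_2$, Lemma 6 shows that $\mathbb E\chi$ changes by at most $\delta/2$ between $s=1$ and $s=0$. Averaging over the $S_j$ gives $\mathbb E\chi\ge1-\delta$ for the actual solver. With probability at least $1-\delta$, it therefore satisfies (8) at $j=j_*$.

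**Step 4: the final blocks.** In case I, Lemma 4 gives $\psi_\gamma\le N^{-i}$ after $i$ further blocks. In case II, Step 1 gives distance at most $N^{-i}$ from $\mathcal W_{j_*}$, so $\psi_\gamma\le\psi_{w_{j_*}}\le2N^{-i}$. Both bounds are at most $\epsilon$ at the end of the schedule. Summing the geometric series of block lengths in Lemma 7(a) gives the stated values of $T$. □

**Remark.** Taking $\gamma=\Delta$ gives the rates in the abstract. The theorem is also gap-free. If $v_i$ are orthonormal eigenvectors of $A$ and $f^*$ is the optimal value, then

$$2(f-f^*)=\sum_{i\le k}(\lambda_i-\lambda_k)|X_\perp^\top v_i|^2+\sum_{i>k}(\lambda_k-\lambda_i)|X^\top v_i|^2\le2k(\gamma+L\psi_\gamma^2).$$

Thus $f-f^*\le kL\epsilon$ takes $O(\epsilon^{-1}\log\frac n{\epsilon\delta})$ iterations in case I and $O(\epsilon^{-1/2}\log\frac n{\epsilon\delta})$ in case II.

When $L/\gamma$ is polynomial in $n/\epsilon$, case II has the order of the worst-case block Lanczos bound for the given $L$ and $\gamma$. Lanczos can still be faster on particular spectra.

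### Proof of Lemma 2

*Proof.* Absorb $\alpha$ into $A$ and center the spectrum, so that $\alpha=1$. The point $K$ is mapped to the span of

$$(X+X_\perp K)+(X_\perp-XK^\top)Y,\qquad Y=(I+KK^\top)^{-1}(R+\mathcal HK-KR^\top K).$$

Its coordinate in the next frame is

$$D\,(K+Y-R+RK^\top Y)\,(I-K^\top Y+R^\top K+R^\top Y)^{-1}C^{-1}.$$

Substitute $Y=R+\mathcal HK-KR^\top K-KK^\top R+O(|K|^3)$. The linear term is $\mathcal JK$, and

$$\tfrac12\mathcal Q(K)=D\big[RK^\top(\mathcal HK)-KR^\top K-KK^\top R-(\mathcal SK)C^2\big(R^\top K-K^\top R+R^\top(\mathcal HK)\big)\big]C .$$

The polynomial bounds follow from $\|C\|,\|D\|\le1$.

For a stable step, $\|A\|,\|R\|,\|\mathcal H\|\le\beta$. This gives positivity of $\mathcal S$. The bound on $\mathcal Q$ follows from $\|UV\|_*\le|U||V|$. The expansion bounds follow from

$$K+\mathcal HK=(\tfrac12+B)K+K(\tfrac12-M),$$

whose two multipliers have norms summing to $1+h(X)$. □

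### Proof of Lemma 3

*Proof.* Normalize as above, so that $\alpha=1$ and $\|A\|,\|\mathcal H\|,|\omega|\le\beta$. Direct multiplication gives $M_+=C\tilde MC$ and $B_+=D\tilde BD$, where

$$\tilde M=M+R^\top(2+B)R,\qquad\tilde B=B-R(2-M)R^\top.\tag{12}$$

Write $q=q(W)$, $E=RW^\top R$ and $\mathcal G=\mathcal H-\omega$. Since $\tilde B\preceq\beta$ and $\tilde M\succeq-\beta$,

$$\begin{aligned}\langle Z,\mathcal H_+Z\rangle&=\operatorname{tr}\big((I+R^\top R)W^\top\tilde BW\big)-\operatorname{tr}\big((I+RR^\top)W\tilde MW^\top\big)\\&\le\langle W,\mathcal HW\rangle-(2-2\beta)q .\end{aligned}$$

Also $|Z|^2=|W|^2+q+|E|^2$ and $|E|\le\beta\sqrt q$. Hence

$$\langle Z,(\mathcal H_+-\omega)Z\rangle\le\langle W,\mathcal GW\rangle-(2-4\beta)q .$$

Next, $\mathcal J^*Z=(I+\mathcal H)W+E$, and

$$\mathcal G(I+\mathcal H)^2=(1+\omega)^2\mathcal G+\mathcal G^2(2+\mathcal H+\omega).$$

Therefore

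$$\langle\mathcal J^*Z,\mathcal G\mathcal J^*Z\rangle\ge(1+\omega)^2\langle W,\mathcal GW\rangle+(2-2\beta)|\mathcal GW|^2-2\beta(1+\beta)|\mathcal GW|\sqrt q-2\beta^3q .$$

Combining the two estimates proves (4), since $\beta\le1/100$. Iterating (4) proves (5).

For (6), note that $Z\mapsto W$ is a positive self-adjoint contraction. Thus $|Z-W|^2\le|Z|^2-|W|^2\le(1+\beta^2)q$, and so

$$|\mathcal J^*Z-Z|^2\le3(|\mathcal HW|^2+q).$$

Restoring $\alpha$ and using (4) with $\omega=0$ gives (6) for one step. Summation and Cauchy–Schwarz give it for a run. □

### Proof of Lemma 4

*Proof.* Let $\theta_1=\lambda_{\min}(M_0)$ and $\theta_2=\lambda_{\max}(B_0)$. By (12), for any $\theta$,

$$M_+-\theta=C\big[M-\theta+\alpha R^\top(2+\alpha(B-\theta))R\big]C .$$

Thus $\lambda_{\min}(M)$ does not decrease. Symmetrically, $\lambda_{\max}(B)$ does not increase. So $h$ does not increase.

For $x\ge0$, let $\Pi$ be the spectral projector of $A$ for eigenvalues $\le\theta_1-x$. Then

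$$\Pi X_+=\big[(\tfrac12+\alpha(A-\theta_1))\Pi X+\Pi X(\tfrac12-\alpha(M-\theta_1))\big]C .$$

If $\Pi\ne0$, this gives $\|\Pi X_+\|\le(1-\alpha x)\|\Pi X\|$. The same argument applies to $X_{\perp+}=(X_\perp-\alpha AX_\perp+\alpha X_\perp B)D$. After duration $\tau$,

$$\|\Pi_{\le\theta_1-x}X\|\le e^{-x\tau},\qquad\|\Pi_{\ge\theta_2+x}X_\perp\|\le e^{-x\tau}.\tag{13}$$

Put $\theta_3=\max\{\theta_1,\theta_2\}$, and let $A_0$ be $A$ with its eigenvalues clipped to $[\theta_1,\theta_3]$. Then

$$A=A_0-\int_0^\infty\Pi_{\le\theta_1-x}\,dx+\int_0^\infty\Pi_{\ge\theta_3+x}\,dx .$$

By (13), $\|X_\perp^\top AX\|\le(\theta_3-\theta_1)/2+2/\tau$, which is the bound on $R$.

Finally suppose $\theta_2-\theta_1\le\gamma/4$. Interlacing gives $\theta_1\le\lambda_k$ and $\theta_2\ge\lambda_{k+1}$.

If $\Delta_k\le\gamma/2$, it follows that $\theta_1\ge\lambda_k-3\gamma/4$ and $\theta_2\le\lambda_{k+1}+3\gamma/4$. Apply (13) with $x=\gamma/4$.

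If $\Delta_k>\gamma/2$, then $(\theta_1-\lambda_{k+1})+(\lambda_k-\theta_2)\ge\gamma/4$. So (13) bounds one of the two norms defining $\psi_\gamma$ by $e^{-\gamma\tau/8}$. In this case the two norms are equal. □

### Proof of Lemma 5

*Proof.* Until $\beta$ is fixed, implied constants do not depend on it. Put

$$\sigma_t=\alpha_t\bar h\le\beta,\qquad g_t=1+\sigma_t+\sigma_t^2,\qquad\mathcal T_t=\mathcal J_t/g_t.$$

By Lemma 2, $\mathcal T_t$ is a contraction in both norms, and $|\mathcal T_tK|\ge(1-O(\beta))|K|$. Define

$$\mu_0=1,\qquad\mu_{t+1}=\mu_t(1\pm20\beta\sigma_t)/g_t,$$

with the plus sign exactly when $t<T$. Let $\xi_t=\mu_t\Xi_t$, so that $\xi_{t+1}=(1\pm20\beta\sigma_t)\mathcal T_t\xi_t$. Center the spectrum of $A$ and set

$$\Sigma(s)=\sum_t\sigma_t|\xi_t|^2,\qquad\Psi(s)=-\sum_t\alpha_t\mu_t^2f(X_t(s)).$$

All series below converge geometrically and uniformly in $s$. We will show that $\Psi''$ dominates $\Sigma$.

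*Step 1: $\xi$ nearly solves the adjoint equation.* Let $Z_t\to0$ be the solution of

$$Z_t=(1-\sigma_t)U_t+\sigma_t\xi_t,\qquad U_t=\mathcal T_t^*Z_{t+1},$$

and put $e_t=\xi_t-U_t$. Convexity gives $|Z_t|^2\le|Z_{t+1}|^2-\sigma_t|U_t|^2+\sigma_t|\xi_t|^2$. Hence

$$|Z_0|^2+\sum\sigma_t|U_t|^2\le\Sigma .$$

Telescoping $\langle Z_t,\xi_t\rangle$ gives

$$\langle Z_0,\xi_0\rangle=\Sigma-\sum\sigma_t(1\pm20\beta)\langle U_t,\xi_t\rangle .$$

These two relations imply

$$\sum\sigma_t|e_t|^2\le40\beta\Sigma+2\sqrt\Sigma\,|\Xi_0|\le41\beta\Sigma+|\Xi_0|^2/\beta.\tag{14}$$

*Step 2: $\xi$ interacts weakly with the gradient.* Let $W_t=D_tZ_{t+1}C_t$, and put

$$V_t(Z)=\frac{\langle Z,(\bar h-\mathcal H_t)Z\rangle}{\bar h}\ge0,\qquad d_t^2=\frac{|(\mathcal H_t-\bar h)W_t|^2+q_t(W_t)}{\bar h^2}.$$

Inequality (4) with $\omega=\bar h$ gives $V_t(U_t)\le V_{t+1}(Z_{t+1})-\sigma_td_t^2/2$. Moreover,

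$$g_tU_t=(1+\sigma_t)W_t+\alpha_t(\mathcal H_t-\bar h)W_t+\alpha_t^2R_tW_t^\top R_t .$$

This shows that $|(\mathcal H_t-\bar h)U_t|\lesssim\bar hd_t$ and $q_t(U_t)\lesssim\bar h^2d_t^2$.

Since $Z_t=U_t+\sigma_te_t$ and $\sigma_tV_t(e_t)\le2\beta|e_t|^2$, expanding the quadratic form gives

$$V_t(Z_t)\le V_{t+1}(Z_{t+1})-\sigma_td_t^2/4+O(\sigma_t|e_t|^2).$$

Summing yields $\sum\sigma_td_t^2\lesssim\sum\sigma_t|e_t|^2$. Together with $q_t(e_t)\le2\bar h^2|e_t|^2$ and (14), this gives

$$\sum\sigma_t\,q_t(\xi_t)/\bar h^2\lesssim\beta\Sigma+|\Xi_0|^2/\beta.\tag{15}$$

*Step 3: the acceleration is small.* We have $\Theta_{t+1}=\mathcal J_t\Theta_t+\mathcal Q_t(\Xi_t)$. For $a_t=\mu_t^2\|\Theta_t\|_*$ and small $\beta$, Lemma 2 gives

$$a_{t+1}\le(1-\sigma_t/2)a_t+20\sigma_t|\xi_t|\big(\sqrt{q_t(\xi_t)}/\bar h+\beta|\xi_t|\big).$$

Sum this inequality and apply Cauchy–Schwarz and (15):

$$\sum\sigma_ta_t\lesssim\sqrt\beta\,\Sigma+\beta^{-3/2}\Gamma.\tag{16}$$

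*Step 4: integration by parts.* By (3),

$$\Psi''=\sum_t\alpha_t\big(\langle\xi_t,\mathcal H_t\xi_t\rangle+\mu_t^2\langle R_t,\Theta_t\rangle\big).$$

The second terms have total absolute value at most $\sum\sigma_ta_t$. For the first terms, $0\preceq\mathcal S_t\preceq g_t$ implies $\langle\xi_t,\mathcal S_t\xi_t\rangle\ge g_t|\mathcal T_t\xi_t|^2$. Therefore

$$\alpha_t\langle\xi_t,\mathcal H_t\xi_t\rangle\ge g_t|\mathcal T_t\xi_t|^2-(1+\sigma_t^2)|\xi_t|^2\ge|\xi_{t+1}|^2-|\xi_t|^2+(1-O(\beta))\sigma_t|\xi_t|^2 .$$

With (16), we get $\Psi''\ge(1-O(\sqrt\beta))\Sigma-O(\beta^{-3/2}\Gamma)$. We now fix $\beta$ so small that $\Psi''\ge\Sigma/2-O(\Gamma)$.

Since $\mu_{t+1}\le(1-\sigma_t/2)\mu_t$, we have $|\Psi|\lesssim n\Lambda/\bar h$. The density of $s$ and its derivative vanish at $\pm r$. Integrating by parts twice gives

$$\mathbb E\Sigma\lesssim\Gamma+n\Lambda/(\bar hr^2).$$

Finally, $|\xi_{t+1}|^2\le(1+\sigma_t)|\xi_t|^2$ gives $|\xi_T|^2\le\Gamma+\Sigma$. The lemma follows because $\mu_T^{-1}\le e^{(1-18\beta)\bar h\tau}$. □

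### Proof of Lemma 6

*Proof.* Along an orbit, define

$$\mathcal D(\Xi_0,\dots,\Xi_m)=(\Xi_{i+1}-\mathcal J_i\Xi_i)_{0\le i<m}.$$

This operator is always onto. We first show that its pseudoinverse satisfies $\|\mathcal D^\dagger\|\le\Gamma^{O(1)}$ on the support of $\chi$.

Given $Z_1,\dots,Z_m$, put $Z_0=0$. The components of $\mathcal D^*Z$ are $e_i=Z_i-\mathcal J_i^*Z_{i+1}$ for $i<m$, and $e_m=Z_m$. Let $z=\max|Z_i|$ and $e=\max|e_i|$. It suffices to prove $z\le\Gamma^{O(1)}e$, so assume $e\le z$.

Sum (7) with $Z=Z_{i+1}$. Since $\|\mathcal H_i\|\le1$, the left side telescopes to at most $3(m+1)ez$. Hence, for each $i$,

$$|Z_{i+1}|\le|Z_i|+e+\sqrt{\Gamma\big(3(m+1)ez+m\zeta z^2\big)} .$$

As $m^3\Gamma\zeta\le1/4$, we obtain $z\le me+m\sqrt{3\Gamma(m+1)ez}+z/2$. This proves the bound.

Now define the smooth field

$$V=(V_0,\dots,V_m)=\mathcal D^\dagger(\partial_sG_i)_i .$$

When $(x_0,s)$ moves with velocity $(V_0,1)$, the orbit moves with velocity $V$. Let $u(x_0,s)$ be the value of $\chi$ on the orbit. Integration by parts on $\mathrm{Gr}$ gives, for almost every $s$,

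$$\frac d{ds}\mathbb Eu=\mathbb E\big[(\partial_s+V_0\cdot\nabla)u\big]+\mathbb E[u\operatorname{div}V_0].\tag{17}$$

Both integrands vanish off the support. On the support, the first is at most $\Gamma|V|\le\Gamma^{O(1)}\zeta$ in absolute value.

To bound $\operatorname{div}V_0$, use the product of the charts at the points of the given orbit. Write $x=(x_0,\dots,x_m)$, let $g(x)$ be the metric tensor, and put $\Phi(x,s)=(x_{i+1}-G_i(x_i,s))_i$. Extend $V$ off the set of orbits by

$$V=-g^{-1}\Phi_x^\top(\Phi_xg^{-1}\Phi_x^\top)^{-1}\Phi_s .$$

The change of variables $(x,s)\mapsto(x_0,\Phi,s)$ is triangular with determinant one. It sends the field $(V,1)$ to $(V_0,0,1)$ and preserves divergence. At the center of the charts, $g=I$ and $\partial g=0$. There we conclude that

$$\operatorname{div}V_0=\operatorname{tr}\partial_xV .$$

Differentiate the formula for $V$. Every term contains a factor $\Phi_s$ or $\Phi_{xs}$, and its other factors are bounded by $\Gamma^{O(1)}$. The dimension is also $\Gamma^{O(1)}$. Thus $|\operatorname{div}V_0|\le\Gamma^{O(1)}\zeta$ on the support. Integrating (17) completes the proof. □

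### Proof of Lemma 7

*Proof.* Write $w=w_j$, and let the block have $m$ steps and duration $\tau$.

*Part (a).* Case I is immediate. In case II, put

$$L'=1+\rho,\qquad u(z)=1+(\rho-z)/L',\qquad u(0)=\cosh\kappa.$$

Let $T_d$ denote the Chebyshev polynomials. By $T_{2d}=2T_d^2-1$ and induction,

$$\prod_{\mathcal L(\vartheta,l)}(1-\alpha z)=\frac{T_{2^l}(u(z))-\cos\vartheta}{T_{2^l}(u(0))-\cos\vartheta}.\tag{18}$$

Differentiating at $z=0$ with $\vartheta=\pi/2$ gives

$$\tau=\frac{m\tanh(m\kappa)}{L'\sinh\kappa}.$$

Doubling $m$ multiplies $\tau$ by at most $4$, and $\tau<1/\rho$ when $m=1$. This proves the bound on the duration.

Since $L'\kappa\sinh\kappa\ge\rho$, we have $m\kappa\ge\rho\tau\ge1$. Hence $m$ is within an absolute factor of $\tau\sqrt{\rho L'}$, which bounds the number of steps. The window has spectral width at most $2w$, and $\alpha\le1/\rho$. So the steps are stable on it if $K_1\ge2/\beta$.

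*A scalar estimate for case II.* We claim that for large $K_1$ and $x\in[\rho/2,1]$,

$$\prod(|1-\alpha x|+\alpha w)\le\begin{cases}\mathrm{poly}&\text{over any consecutive steps of the block,}\\2N^{-4}&\text{over the whole block.}\end{cases}\tag{19}$$

In proving this, implied constants are independent of $K_1$. Put $z=x+i\rho/4$. Then

$$|1-\alpha x|+\alpha w\le|1-\alpha z|\big(1+w/|\alpha^{-1}-z|\big).$$

The angles of the block are equally spaced, and $|\cos\vartheta-\cos\vartheta'|\ge2(\vartheta-\vartheta')^2/\pi^2$ on $[0,\pi]$. Hence

$$\sum|\alpha^{-1}-z|^{-1}\lesssim\sum_{p\ge0}\frac1{\rho+L'p^2/m^2}\lesssim\frac1\rho+\frac m{\sqrt{\rho L'}}\lesssim\tau .$$

The extra factors thus contribute at most $e^{O(w\tau)}$.

Let $u_*=1+\frac{3\rho}{4L'}$. We have $|u(z)-1|+|u(z)+1|\le2u_*$, so $|T_d(u(z))|\le T_d(u_*)$ for all $d$. Also $\operatorname{arccosh}u_*\le0.95\kappa$, because $\rho\le L'$. By (18), the whole product in (19) is at most

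$$2e^{-\rho\tau/20+O(w\tau)}\le2e^{-w\tau/4}\le2N^{-4}$$

once $K_1$ is large.

For partial products, the modulus of (18) is at most $1$ if $\vartheta\ge\pi/2$, and at most $\cot^2(\vartheta/2)$ otherwise. A proper prefix of a list consists of complete sublists with angles at least $\pi/2$. So every prefix product of $\mathcal L(\vartheta,l)$ has modulus at most $10/\vartheta^2$.

A run of consecutive steps either lies in one half of the list, or is a run in the first half followed by a prefix of the second. Induction on $l$ bounds its product by $20^{l+1}/\vartheta^2$. For the block this is at most $20m^5$, which proves (19).

*Differentials along the orbit of $Y$.* On $\mathcal W_j$, the matrix $R$ is supported in the window. By Lemma 2, both $\mathcal J$ and $\mathcal H$ therefore split into parts tangent and normal to $\mathcal W_j$.

On the tangent part, (5) with $\omega=3h_j$ bounds the squared norm of any partial product of differentials by $2\Lambda e^{6h_j\tau}/h_j=\mathrm{poly}$.

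The normal part occurs only in case II. Let $\lambda$ and $\lambda'$ range over the eigenvalues belonging to $\Pi_w^-$ and $\Pi_w^+$ respectively. Let primes on matrices denote restrictions to the window. The normal part of a step is a direct sum of maps of three types:

$$y\mapsto(1-\alpha(\lambda'-\lambda))y,\qquad y\mapsto y(I-\alpha(M'-\lambda))C',\qquad y\mapsto D'(I-\alpha(\lambda'-B'))y .$$

Each has norm at most $\|I-\alpha H\|$ for a symmetric $H$ with spectrum in $[x-w,x+w]$. Here $x\in[0,1]$ is fixed along the block, and equals $\lambda'-\lambda$, $\lambda_k-\lambda$ or $\lambda'-\lambda_k$. Moreover $H\succeq w/4$, by $h\le w/4$ and the interlacing argument in Lemma 4.

If $x\le\rho/2$, each factor is at most $1-\alpha w/4$. Otherwise (19) applies. Hence all normal partial products are poly, and the normal differential of the block has norm at most $2N^{-4}$.

*Part (b).* Embed $\mathrm{Gr}$ as a set of projectors, and extend each step to a neighborhood by nearest-point projection. Choose $\Gamma=\mathrm{poly}$ bounding the partial products above and the second derivatives of single steps.

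Consider an orbit starting at distance $d\le1/(4m\Gamma^3)$ from $Y$. By variation of constants, its distances $d_t$ from the orbit of $Y$ satisfy

$$d_t\le\Gamma d+\Gamma^2\sum_{i<t}d_i^2 .$$

So $d_t\le2\Gamma d$ by induction. Its partial products of differentials are then at most $\Gamma(1+2\Gamma^3d)^m\le2\Gamma$. The chain rule bounds the second derivative of $F_j$ by $m\Gamma(2\Gamma)^3$.

In the chart at $F_jY$, the set $\mathcal W_j$ is a linear subspace. Taylor's formula gives

$$\operatorname{dist}(F_jX,\mathcal W_j)\le O(N^{-4})\,d+\mathrm{poly}\cdot d^2\le d/N$$

for $d\le1/\mathrm{poly}$.

*Part (c).* On the tangent part, use (6). On the normal part, $-1\preceq\mathcal H\preceq-w/4$ at both endpoints. The left side of (7) is then at least

$$(w/4-4N^{-8})|Z|^2\ge(w/8)(|\mathcal J^*Z|-|Z|)^2 .$$

Add the two inequalities and apply the triangle inequality in $\mathbb R^2$. □

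## 4 Conclusion

Randomly initialized Riemannian gradient descent computes a top-$k$ eigenspace in a number of iterations that is logarithmic in the dimension and independent of $k$. A constant step-size gives linear dependence on $L/\Delta$, and a predetermined schedule gives square-root dependence, each with a single logarithmic factor. The argument tracks the negative curvature of the objective instead of an angle to the optimum. Monotonicity of the Hessian shows that persistent negative curvature forces an unlikely amount of expansion, and it also allows the auxiliary noise to be removed.

The results concern exact arithmetic and the polar or QR retraction. The absolute constants have not been optimized, and we report no experiments. Adaptive step-sizes, stochastic gradients, and weighted objectives $\operatorname{tr}(X^\top AXW)$ are not covered by this analysis.

## References

[Absil *et al.*, 2008] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

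[Agarwal *et al.*, 2021] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. In *ICML*, 2021.

[Alimisis and Vandereycken, 2022] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

[Alimisis *et al.*, 2024] F. Alimisis, S. Vary, and B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.

[Criscitiello and Boumal, 2019] C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. In *NeurIPS*, 2019.

[Du *et al.*, 2017] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NIPS*, 2017.

[Jin *et al.*, 2017] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

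[Lebedev and Finogenov, 1971] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 11(2), 1971.

[Lu *et al.*, 2026] Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

[Musco and Musco, 2015] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *NIPS*, 2015.

[Neymeyr, 2002] K. Neymeyr. A geometric theory for preconditioned inverse iteration applied to a subspace. *Math. Comp.*, 71, 2002.

[Ruelle, 1997] D. Ruelle. Differentiation of SRB states. *Comm. Math. Phys.*, 187, 1997.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

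[Wang *et al.*, 2014] Q. Wang, R. Hu, and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.*, 267, 2014.

[Wang *et al.*, 2026] X. Wang, J. Hu, and H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.

[Xu and Gao, 2018] Z. Xu and X. Gao. On truly block eigensolvers via Riemannian optimization. In *AISTATS*, 2018.

[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.

[Young, 1953] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32, 1953.
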